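# A tight quadratic bound on auxiliary goods for bivariate endowed assignment valuations

Claude

*Autonomous unpublished manuscript*

**Abstract** Otsuka and Shioura determined which valuations on bundles of at most $\Phi$ units of two goods are represented by a weighted bipartite graph. We ask how many auxiliary goods, held as a fixed endowment, must be added to the graph to represent every M♮-concave valuation on this domain exactly. We construct valuations that need $\Omega(\Phi^2)$ auxiliary goods, however many agents and endowed units are used. We also give an $O(\Phi^2)$-time algorithm that uses at most $\Phi(\Phi-1)/2$ auxiliary goods, so the order is optimal. As a consequence, preserving the minimum costs of all integral flows of value at most $\Phi$ from one source to two sinks takes $\Theta(\Phi^2)$ vertices in the worst case.

**Keywords** Assignment valuation · Endowment · Discrete concave function · Lower bound

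**Mathematics Subject Classification** Primary 90C27 · Secondary 91B26

## 1 Introduction

An assignment valuation measures a bundle of goods by the best way of distributing it among a set of agents. Let $V$ be the set of agents and $N=\{1,\dots,n\}$ the set of goods. Given weights $w:V\times N\to\mathbb R$ and supplies $\varphi:V\to\mathbb Z_{++}$, the *multi-unit assignment valuation* is

$$F(z)=\max\Big\{\sum_{i,j}w(i,j)y(i,j)\ \Big|\ \sum_{i}y(i,j)=z(j),\ \sum_{j}y(i,j)\le\varphi(i),\ y\in\mathbb Z_+^{V\times N}\Big\},$$

defined for $z\in\mathbb Z_+^n$ with $z(N)\le\varphi(V)$. Such functions are M♮-concave, that is, they satisfy the strong-substitutes condition [13].

For $n=2$, assignment valuations are the preferences expressed by positive bids in the product-mix auction [10]. Otsuka and Shioura [15] characterized them among the functions on

$$T_\Phi=\{x\in\mathbb Z_+^2\mid x(1)+x(2)\le\Phi\}.$$

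A *maximizer set* of $f:T_\Phi\to\mathbb R$ is the set of maximizers of $f(x)-p^\top x$ for some $p$. If $f$ is M♮-concave, each two-dimensional maximizer set $D$ is a possibly degenerate hexagon. Let $\ell_{\rm UH}(D)$ and $\ell_{\rm LH}(D)$ be the lengths of its upper and lower horizontal edges, and put

$$\nu(f)=\sum_D\max\{0,\ \ell_{\rm UH}(D)-\ell_{\rm LH}(D)\}.$$

**Theorem 1.1** ([15]) *An M♮-concave function $f:T_\Phi\to\mathbb R$ with $f(0,0)=0$ is an assignment valuation if and only if $\nu(f)=0$.*

A bidder with $\nu(f)>0$ may still describe $f$ by a bipartite graph, by including goods that the bidder already owns. This is the endowment operation of Hatfield and Milgrom [8]. A *$k$-representation* of $f$ consists of an assignment valuation $F$ on $k+2$ goods and an endowment $e\in\mathbb Z_+^{k+2}$ with $e(N)+\Phi\le\varphi(V)$ such that

$$f(x)=F\big(e+(x(1),x(2),0,\dots,0)\big)-F(e)\qquad(x\in T_\Phi).$$

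Goods $3,\dots,k+2$ are *auxiliary*, and $\alpha(f)$ denotes the least possible $k$. The agents, their supplies and the endowment are unrestricted. In particular, free disposal is covered by adding agents with zero weights.

For example, let $\Phi=2$, $f(0,0)=0$, $f(1,1)=3$, and $f=2$ at the other four points. Then $\nu(f)=1$. Three unit-supply agents with weights $(2,1,1)$, $(1,2,1)$, $(0,0,0)$ and the endowment $(0,0,1)$ give a 1-representation.

We study how many auxiliary goods it takes to remove the condition $\nu(f)=0$ from Theorem 1.1. One might expect few to suffice, since a single auxiliary good can carry arbitrarily many weights. Our main result shows otherwise.

**Theorem 1.2** *For every $\Phi\ge19$, there is an integer-valued nondecreasing M♮-concave function $f:T_\Phi\to\mathbb R$ with $f(0,0)=0$ and*

$$\alpha(f)\ \ge\ \frac{(\Phi-18)^2}{384}-2 .$$

Thus the number of auxiliary goods can be proportional to the number of values of $f$. The next theorem matches this order. Its case $\nu(f)=0$ is the "if" part of Theorem 1.1.

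**Theorem 1.3** *Every M♮-concave function $f:T_\Phi\to\mathbb R$ with $f(0,0)=0$ satisfies*

$$\alpha(f)\le\nu(f)\le\Phi(\Phi-1)/2 .$$

*There is a $\nu(f)$-representation with $\Phi+\nu(f)$ unit-supply agents whose endowment is one unit of each auxiliary good. A sparse description of it can be computed from a value oracle in $O(\Phi^2)$ time, with unit-cost arithmetic.*

The worst case of $\alpha$ is therefore $\Theta(\Phi^2)$, and the bound $\nu(f)$ cannot be replaced by $o(\nu(f))$. We do not determine the leading constant. The lower bound concerns exact representation, and the values in our example have $O(\Phi^4\log\Phi)$ bits.

We close this section with related work. With many goods, endowed assignment valuations do not cover all gross substitutes [14], and neither do certain richer languages [6, 9]. Positive and negative product-mix bids do cover all strong substitutes [2]. Bérczi and Mendoza-Cadena [3] treat the failure of the test in [15] differently: they prove that finding a closest assignment valuation with prescribed supplies is NP-hard.

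The closest earlier result is due to Alekseev, Podkopaeva and Szenes [1, Theorem 5]. M♮-concave functions on $T_\Phi$ are the hives of Knutson and Tao [11], and [1] realizes every hive by path systems in a planar network with $O(\Phi^2)$ vertices. The estimate $\alpha(f)=O(\Phi^2)$ should be credited to that work. Theorem 1.3 refines it to $\nu(f)$. Our lower bound shows that no flow network, planar or not, improves its order (Corollary 3.4).

Known lower bounds for mimicking networks [12] and for three-terminal power-law networks [5] count edges by rank or dimension arguments. We borrow from [12] the idea of combining a rank bound with a generic perturbation. Counting weights does not suffice here, because $O(\Phi)$ vertices already support $\Phi^2$ arcs. The new ingredient is Lemma 3.1, which limits the contribution of each good regardless of how many agents use it.

## 2 Preliminaries

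We write $\chi_0,\chi_1,\chi_2$ for the unit vectors of $\mathbb R^{\{0,1,2\}}$, $\mathbf 1$ for their sum, and $1_K$ for the indicator function of a set $K$.

### 2.1 Triangles and M♮-concave functions

Let $\Delta_r=\{x\in\mathbb Z_+^{\{0,1,2\}}\mid x(0)+x(1)+x(2)=r\}$. We identify $T_\Phi$ with $\Delta=\Delta_\Phi$ by setting $x(0)=\Phi-x(1)-x(2)$. The *interior* $\Delta^\circ$ consists of the points with all coordinates positive.

The *lower-left* and *upper-right triangles* are

$$T_{ll}(a)=\{a+\chi_l\mid l=0,1,2\}\ \ (a\in\Delta_{\Phi-1}),\qquad T_{ur}(a)=\{a+\mathbf 1-\chi_l\mid l=0,1,2\}\ \ (a\in\Delta_{\Phi-2}).$$

Their numbers are $\Phi(\Phi+1)/2$ and $\Phi(\Phi-1)/2$. An *edge* is a pair of points in a common triangle. Each edge lies in exactly one lower-left triangle.

The *slope* of $f$ on a triangle $\tau$ is the vector $s_\tau$ with $s_\tau(0)=0$ for which $f(x)-s_\tau^\top x$ is constant on $\tau$. If an edge $\{x,x'\}$ lies in two triangles, with remaining points $z$ and $z'$, its *slack* is

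$$f(x)+f(x')-f(z)-f(z').$$

The edge is a *crease* if its slack is nonzero, or equivalently if the two slopes differ. We use the following standard facts.

**Proposition 2.1** (see [13] and [15, Sect. 2]) *A function $f:\Delta\to\mathbb R$ is M♮-concave if and only if all slacks are nonnegative. In that case its linear interpolation on the triangles is concave. The two-dimensional maximizer sets are obtained by taking, for each slope that occurs, the union of the triangles with that slope.*

The neighbors of $x\in\Delta^\circ$ are $x+d_1,\dots,x+d_6$ in cyclic order, where

$$(d_1,\dots,d_6)=(\chi_0-\chi_1,\ \chi_0-\chi_2,\ \chi_1-\chi_2,\ \chi_1-\chi_0,\ \chi_2-\chi_0,\ \chi_2-\chi_1).$$

Indices are taken modulo 6, so $d_{r+3}=-d_r$. For $h:\Delta\to\mathbb R$ define

$$(Lh)(x)=\sum_{r=1}^6(-1)^r\,h(x+d_r)\qquad(x\in\Delta^\circ).$$

This is the tropical form of the triple ratio of Fock and Goncharov [7]. The operator $L$ annihilates constants, and $L1_K$ takes values in $\{-3,\dots,3\}$.

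### 2.2 Representations and markets

It is convenient to treat unused supply as a good $0$. A *$k$-market* consists of goods $J=\{0,1,\dots,k+2\}$, an endowment $e\in\mathbb Z_+^J$, a set $V$ of $\Phi+e(J)$ agents, and weights $w:V\times J\to\mathbb R\cup\{-\infty\}$. A pair of finite weight is *admissible*.

We regard $x\in\Delta$ as a vector in $\mathbb Z^J$ by appending zeros. An *$x$-assignment* is a map $\sigma:V\to J$ with $|\sigma^{-1}(j)|=e(j)+x(j)$ for all $j$. Its weight is $w(\sigma)=\sum_i w(i,\sigma(i))$. The market *realizes* $f$ if, for some $\kappa\in\mathbb R$,

$$f(x)+\kappa=\max\{w(\sigma)\mid\sigma\text{ is an }x\text{-assignment}\}\qquad(x\in\Delta).\tag{2.1}$$

**Proposition 2.2** *A function $f$ with $f(0,0)=0$ has a $k$-representation if and only if some $k$-market realizes it. The market may be assumed to have finite weights with $w(i,0)=0$ for all $i$.*

*Proof* Given a representation, split each agent $i$ into $\varphi(i)$ unit agents. Add good $0$ with zero weights and $e(0)=\varphi(V)-\Phi-e(N)$.

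Conversely, given a market, replace $-\infty$ by a sufficiently negative number. This does not change (2.1). Then subtract $w(i,0)$ from all weights of each agent $i$, which changes only $\kappa$. Deleting good $0$ gives a representation. □

The sparse description in Theorem 1.3 is the list of admissible pairs of a market, with their weights.

## 3 Bounds on the number of auxiliary goods and algorithm

This section derives the theorems from three lemmas. We begin with the lower bound.

Let $\beta(f)$ be the number of creases with exactly one end in $\Delta^\circ$. Call a set $K\subseteq\Delta^\circ$ *balanced* if $\sum_{x\in K}(Lf)(x)=0$.

**Lemma 3.1** *Let $f$ be an M♮-concave function with a $k$-representation. On $\Delta^\circ$, the function $f$ is a constant plus a real linear combination of indicators $1_K$ of sets $K\subseteq\Delta^\circ$, at most $(k+2)\beta(f)$ of which are unbalanced.*

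The proof is in Sect. 4. To use the lemma, we need a function that has few creases near the boundary but is generic on a large central region.

**Lemma 3.2** *Let $\Phi\ge19$, $m=\lfloor(\Phi-3)/4\rfloor$ and $\rho=\binom{m-2}{2}$. There are an integer-valued M♮-concave function $f$ with $f(0,0)=0$ and a set $Z\subseteq\Delta^\circ$, all of whose neighbors lie in $\Delta^\circ$, such that:*

*(i) $\beta(f)\le12$;*

*(ii) $L1_K$ vanishes on $Z$ for every balanced set $K$;*

*(iii) the restriction of $Lf$ to $Z$ is not a real linear combination of fewer than $\rho$ vectors in $\{-3,\dots,3\}^Z$.*

The construction is in Sect. 5.

*Proof of Theorem 1.2* Take $f$ and $Z$ from Lemma 3.2, and suppose that $f$ has a $k$-representation. Apply $L$ to the decomposition in Lemma 3.1 at the points of $Z$. The constant contributes nothing, and by (ii) neither do the balanced sets. By (i), at most $12(k+2)$ vectors $L1_K$ remain. Hence (iii) gives

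$$12(k+2)\ \ge\ \rho\ \ge\ \frac{(m-3)^2}{2}\ \ge\ \frac{(\Phi-18)^2}{32}.$$

Finally, add a large integer multiple of $x(1)+x(2)$ to make $f$ nondecreasing. This amounts to shifting the weights of goods 1 and 2, so it does not change $\alpha(f)$. □

We turn to the upper bound. A *diagram* consists of a set $B$ of lower-left triangles, a set $C$ of upper-right triangles, and injections $\pi_0,\pi_1,\pi_2:C\to B$ such that

$$s_c=s_{\pi_l(c)}+t_l(c)\chi_l+\omega_l(c)\mathbf 1\qquad(c\in C,\ l=0,1,2)\tag{3.1}$$

for some $t_l(c)\ge0$ and $\omega_l(c)\in\mathbb R$.

The *full diagram* of an M♮-concave function $f$ contains all triangles, with $\pi_l(T_{ur}(a))=T_{ll}(a+\chi_l)$. It satisfies (3.1) with $t_l(c)$ equal to the slack of the common edge. It is the honeycomb of $f$ in the sense of [11].

If $b\in B$ and $c\in C$ have the same slope, we *cancel* them as follows. For each $l$ such that $b=\pi_l(c')$ with $c'\ne c$, redefine $\pi_l(c'):=\pi_l(c)$. Then delete $b$ and $c$. The maps remain injective, and (3.1) is preserved because

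$$s_{c'}-s_{\pi_l(c)}=(s_{c'}-s_b)+(s_c-s_{\pi_l(c)}).$$

Starting from the full diagram and cancelling as long as possible gives a *reduced diagram*. In it, every $t_l(c)$ is positive, and so $\pi_0(c),\pi_1(c),\pi_2(c)$ are distinct.

The *market of a reduced diagram* has $B$ as its set of auxiliary goods. Its endowment is one unit of each of them. Its agents and admissible pairs are as follows.

- Each $c\in C$ is an agent, with weight $\omega_l(c)$ for the good $\pi_l(c)$, $l=0,1,2$.
- For $l\in\{0,1\}$ and $b\in B\setminus\pi_l(C)$, there is a *boundary agent* $(b,l)$. It has weight $0$ for $b$, and weight $s_b(j)$ for each $j\in\{0,1,2\}\setminus\{l\}$.

Since $|B|-|C|=\Phi$, there are $|C|+2\Phi=|B|+\Phi$ agents, as required. For $l\in\{0,1\}$ and $b\in B$, let $i_l(b)$ be the agent $\pi_l^{-1}(b)$ if it exists, and $(b,l)$ otherwise.

**Lemma 3.3** *The market of a reduced diagram of $f$ realizes $f$.*

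The proof is in Sect. 6.

*Proof of Theorem 1.3* Let $D$ be a two-dimensional maximizer set. Between two consecutive rows of $D$, the lower-left triangles correspond to the unit segments of the lower row, and the upper-right triangles to those of the upper row. Summing over the rows, the number of upper-right triangles of $D$ minus the number of lower-left ones is $\ell_{\rm UH}(D)-\ell_{\rm LH}(D)$. A reduced diagram therefore has $|C|=\nu(f)\le\Phi(\Phi-1)/2$.

It remains to eliminate the $\Phi$ goods in $B\setminus\pi_2(C)$. Each such good $b$ is admissible only for $i_0(b)$ and $i_1(b)$. Draw an arc from the former agent to the latter. Every agent has at most one incoming and one outgoing arc. There is no cycle, since by (3.1) the quantity $s_c(1)-s_c(0)$ strictly increases along an arc between members of $C$. The arcs thus form disjoint paths.

On each path, an assignment of finite weight gives exactly one agent a good outside the path. The choice of that agent determines how the goods of the path are assigned. We can therefore delete these goods and merge the agents of the path into one. The new agent inherits every outside option, with its weight increased by the weight of the assignment that it forces on the path. If a good occurs several times, we keep the largest weight.

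The resulting market realizes $f$ with $\nu(f)$ auxiliary goods and $\Phi+\nu(f)$ agents. The whole procedure is as follows.

**Algorithm for Computing a Representation**

**Step 1:** Compute all slopes. Group the triangles into maximizer sets by searching across edges of zero slack.

**Step 2:** Form the full diagram, and cancel pairs within each group.

**Step 3:** Form the market of the reduced diagram, merge the paths, and output the admissible pairs.

Step 1 takes $O(\Phi^2)$ time. Each cancellation takes constant time if the inverses of the maps $\pi_l$ are stored. Each path is merged in linear time using prefix sums. The total is $O(\Phi^2)$. □

The two theorems carry over to flows. Consider a directed network with a source $0$, sinks $1$ and $2$, finite integer capacities and real costs. Parallel arcs are allowed, so convex arc costs on integral flows are included. Suppose that every $x\in T_\Phi$ can be delivered to the sinks, and let $\gamma(x)$ be the minimum cost of doing so. Two such networks are *equivalent* if their functions $\gamma$ differ by a constant.

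**Corollary 3.4** *Every such network is equivalent to one with $O(\Phi^2)$ vertices and arcs. For $\Phi\ge19$, there is a network such that every equivalent network has at least $(\Phi-18)^2/384-2$ non-terminal vertices.*

*Proof* Take a network with $k$ non-terminal vertices, delete its loops, and split its arcs into unit arcs. Regard the vertices as goods. Regard each arc $(j,j')$ as an agent with weight $0$ for $j$ and minus its cost for $j'$. Let $e(j)$ be the out-degree of $j$, reduced by $\Phi$ when $j=0$. Integral flows delivering $x$ then correspond to $x$-assignments of finite weight. Hence $\gamma(0,0)-\gamma$ has a $k$-representation. This function is M♮-concave [13].

Conversely, take the market constructed above for an M♮-concave function $f$, and fix an assignment $\sigma$ of finite weight for the origin of $T_\Phi$. Build a network on the agents and goods. For each agent $i$, add a unit arc $\sigma(i)\to i$ of cost $w(i,\sigma(i))$, and a unit arc $i\to j$ of cost $-w(i,j)$ for every other admissible $j$. This network has size $O(\Phi^2)$, and its cost function is $-f$ up to a constant. The two assertions now follow from Theorems 1.3 and 1.2. □

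Without costs, one non-terminal vertex suffices for three terminals [4].

## 4 Proof of Lemma 3.1

Fix a $k$-market that realizes $f$, with finite weights and $w(i,0)=0$. For each good $v$ we construct a flow on the edges of $\Delta$ whose divergence is $Lf$. This flow will vanish on every edge across which the set of agents receiving $v$ changes.

Choose secondary weights $w'$ that give distinct total weights to distinct maps $V\to J$. For $x\in\Delta$, let $\sigma_x$ be the optimal $x$-assignment with the largest $w'$-weight.

**Claim 1** *Let $x\in\Delta$ and $x'=x+\chi_l-\chi_{l'}\in\Delta$, with $l\ne l'$. Draw an arc $\sigma_x(i)\to\sigma_{x'}(i)$ for each agent $i$ whose good changes. These arcs form a single directed path from $l'$ to $l$.*

*Proof* Suppose that the arcs contain a directed cycle. Exchange $\sigma_x$ and $\sigma_{x'}$ on the agents of the cycle. This gives a new $x$-assignment and a new $x'$-assignment, with the same combined $w$-weight and the same combined $w'$-weight as before. Both are therefore optimal. Each then has smaller $w'$-weight than the assignment it replaces, a contradiction.

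So the digraph is acyclic. Out-degree minus in-degree is $1$ at $l'$, $-1$ at $l$, and $0$ elsewhere. Such a digraph is a single path. □

**Claim 2** *For each triangle $\tau$ there are $u^\tau\in\mathbb R^V$ and $q^\tau\in\mathbb R^J$, depending only on the slope of $\tau$, such that*

$$w(i,\sigma_x(i))=u^\tau(i)+q^\tau(\sigma_x(i))\qquad(i\in V,\ x\in\tau).\tag{4.1}$$

*In particular, $f(x)-(q^\tau)^\top x$ is constant on $\tau$.*

*Proof* Let $\bar x$ be the barycenter of $\tau$. Consider the transportation problem

$$\max\Big\{\sum_{i,j}w(i,j)y(i,j)\ \Big|\ \sum_jy(i,j)=1,\ \ \sum_iy(i,j)=e(j)+\bar x(j),\ \ y\ge0\Big\}.$$

Relax the $j$th column sum to lie between $e(j)+\lfloor\bar x(j)\rfloor$ and $e(j)+\lceil\bar x(j)\rceil$. The relaxed polytope is integral by total unimodularity, and its integral points are exactly the $x$-assignments with $x\in\tau$.

Every feasible solution of the original problem is thus a convex combination of these assignments. Each $x\in\tau$ receives total coefficient $1/3$, because the three points are affinely independent. It follows that the average of the three assignments $\sigma_x$, $x\in\tau$, is optimal.

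Let $(u,q)$ be an optimal dual solution, so that $u(i)+q(j)\ge w(i,j)$ for all $i,j$. Complementary slackness gives (4.1). Summing over the agents gives

$$f(x)+\kappa=u(V)+q^\top(e+x)\qquad(x\in\tau).\tag{4.2}$$

If $\tau'$ has the same slope as $\tau$, then by Proposition 2.1 a single affine function agrees with $f$ on both triangles. Hence (4.2) also holds on $\tau'$, and the dual inequalities force (4.1) there. We may therefore use one pair $(u,q)$ for each slope. □

Fix $v\in J$. For $x\in\Delta^\circ$, let $\tau_r=\{x,x+d_r,x+d_{r+1}\}$. Let $l_r$ be the coordinate in which $d_r$ equals $1$, so that $(l_1,\dots,l_6)=(0,0,1,1,2,2)$. The edge $\{x,x+d_r\}$ lies in $\tau_{r-1}$ and $\tau_r$. Define

$$\delta_r=q^{\tau_r}-q^{\tau_{r-1}},\qquad\theta_v(x,x+d_r)=\delta_r(l_r)-\delta_r(v).$$

**Claim 3** *Let $x\in\Delta^\circ$ and let $x'$ be a neighbor of $x$.*

*(a) If $\{x,x'\}$ is not a crease, or if $\sigma_x^{-1}(v)\ne\sigma_{x'}^{-1}(v)$, then $\theta_v(x,x')=0$.*

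*(b) If $x'\in\Delta^\circ$, then $\theta_v(x',x)=-\theta_v(x,x')$.*

*(c) $\sum_{r=1}^6\theta_v(x,x+d_r)=(Lf)(x)$.*

*Proof* Write $x'=x+d_r$ and $d_r=\chi_l-\chi_{l'}$. Both points lie in $\tau_{r-1}$ and in $\tau_r$, so (4.1) gives

$$\delta_r(\sigma_x(i))=u^{\tau_{r-1}}(i)-u^{\tau_r}(i)=\delta_r(\sigma_{x'}(i))\qquad(i\in V).$$

Thus $\delta_r$ is constant on the path of Claim 1. In particular $\delta_r(l)=\delta_r(l')$.

If $\sigma_x^{-1}(v)\ne\sigma_{x'}^{-1}(v)$, then $v$ lies on this path, and so $\delta_r(v)=\delta_r(l)$. If the edge is not a crease, then $\delta_r=0$ by Claim 2. This proves (a).

Reversing the edge interchanges the two triangles and replaces $l$ by $l'$. This proves (b).

For (c), the terms $\delta_r(v)$ sum to zero around $x$. The remaining terms give

$$\sum_{r=1}^6\delta_r(l_r)=\sum_{r=1}^6\big(q^{\tau_r}(l_r)-q^{\tau_r}(l_{r+1})\big).$$

For odd $r$, the summand on the right is zero. For even $r$, we have $\chi_{l_r}-\chi_{l_{r+1}}=d_r-d_{r+1}$, so by Claim 2 the summand is $f(x+d_r)-f(x+d_{r+1})$. The total is $(Lf)(x)$. □

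Let $G_v$ be the graph on $\Delta^\circ$ formed by the edges with $\theta_v\ne0$, and let $K$ be one of its connected components. By (b) and (c),

$$\sum_{x\in K}(Lf)(x)=\sum\{\theta_v(x,x')\mid x\in K,\ x'\in\Delta\setminus\Delta^\circ,\ \{x,x'\}\text{ is an edge}\}.$$

By (a), only creases contribute to the right-hand side. An unbalanced component must therefore contain the interior end of one of the $\beta(f)$ creases that reach the boundary. Hence $G_v$ has at most $\beta(f)$ unbalanced components.

Also by (a), the set $\sigma_x^{-1}(v)$ is constant on each component of $G_v$. So the function

$$f_v(x)=\sum_{i\in\sigma_x^{-1}(v)}w(i,v)\qquad(x\in\Delta^\circ)$$

is a linear combination of the indicators of these components. On $\Delta^\circ$ we have $f+\kappa=f_1+\dots+f_{k+2}$, which proves Lemma 3.1. □

**Remark 4.1** The lower bound persists under small perturbations of $f$, because $\{f\mid\alpha(f)\le k\}$ is closed. To see this, note that by Claim 1 at most $k+2$ agents change their good across each edge. Agents that never change can be deleted together with their endowed units. This leaves finitely many possibilities for $(V,e,(\sigma_x)_{x\in\Delta})$. For each of them, the weights that make every $\sigma_x$ optimal form a polyhedral cone, and the functions realized form a linear image of that cone.

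In particular, we may subtract a small positive multiple of $\sum_l x(l)^2-\Phi^2$ from our example. The bound of Theorem 1.2 thus also holds for some functions all of whose slacks are positive.

## 5 Proof of Lemma 3.2

For a vector $u$ with coordinate sum zero, put $\|u\|=\max_j|u(j)|=\frac12\sum_j|u(j)|$. Let

$$a=(\Phi-3m-2,\ m+1,\ m+1),\qquad o_l=a+m\chi_l\in\Delta\quad(l=0,1,2).$$

Every coordinate of $a$ is at least $m+1$. Define the integer-valued function

$$h(x)=-\sum_{l=0}^2\sum_{r=1}^m\max\{\|x-o_l\|,\ r\}\tag{5.1}$$

and the sets

$$Y=\{x\in\Delta\mid x\ge a+\mathbf 1\},\qquad Z=\{z\in Y\mid z+d_2\in Y\}.$$

All neighbors of points of $Y$ lie in $\Delta^\circ$. Since $Z=a+(1,1,2)+\Delta_{m-4}$, we have $|Z|=\rho$.

Put $\Lambda=(3\rho)^\rho$ and $R=7\Lambda$. Enumerate $Y$ as $z_1,\dots,z_{|Y|}$, and define

$$f=h+\sum_{n=1}^{|Y|}R^{-n}\,1_{\{z_n\}}.$$

It suffices to show that $f$ is M♮-concave and satisfies (i)–(iii). Subtracting $f(0,0)$ and multiplying by $R^{|Y|}$ then gives the required integer-valued function.

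**Claim 1** *The function $f$ is M♮-concave.*

*Proof* Along an edge, $\|x-o_l\|$ is affine, and its end values are integers that differ by at most one. The convex function $\max\{\|x-o_l\|,r\}$ is therefore affine along every edge. An edge and its two opposite points have the same midpoint, so every term of (5.1) contributes nonnegative slack.

Now take an edge whose ends both satisfy $x\ge a$, and let $l$ be the coordinate that is constant on it. At both ends, $\|x-o_l\|$ equals $r:=a(l)+m-x(l)$, and $1\le r\le m$. At one of the opposite points, coordinate $l$ is smaller by one, so the norm is at least $r+1$. The term indexed by $(l,r)$ thus contributes slack at least 1.

The perturbation can lower a slack only if one of the opposite points belongs to $Y$. In that case both ends of the edge satisfy $x\ge a$, and the decrease is at most $2/R<1$. The claim follows from Proposition 2.1. □

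**Claim 2** $\beta(f)\le12$.

*Proof* Consider an edge with exactly one end in $\Delta^\circ$. Some coordinate equals $1$ at that end and $0$ at the other. This coordinate is at most $1$ at all four points of the two adjacent triangles. These points therefore lie outside $Y$ and have distance at least $m$ from each $o_l$. At all four of them,

$$f(x)=-\frac m2\sum_{l=0}^2\sum_{j=0}^2|x(j)-o_l(j)|.$$

The slack of this expression is zero unless the edge lies on one of the six lines $x(j)=a(j)$ and $x(j)=a(j)+m$, $j=0,1,2$. Each line contains at most two edges with exactly one interior end. □

**Claim 3** *Let $\lambda:\Delta\to\mathbb Z$ vanish outside $\Delta^\circ$ and satisfy $|\lambda|\le\Lambda$. If $\sum_{x\in\Delta^\circ}\lambda(x)(Lf)(x)=0$, then $L\lambda$ vanishes on $Y$.*

*Proof* Since $d_{r+3}=-d_r$, we have $\sum_x\lambda(x)(L1_{\{z\}})(x)=-(L\lambda)(z)$ for $z\in Y$. The hypothesis therefore reads

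$$\sum_{n}R^{-n}(L\lambda)(z_n)=\sum_{x\in\Delta^\circ}\lambda(x)(Lh)(x).$$

The right-hand side is an integer. Suppose that $(L\lambda)(z_n)\ne0$ for some $n$, and take the largest such $n$. Multiplying by $R^n$ shows that $R$ divides $(L\lambda)(z_n)$. This is impossible, since $|(L\lambda)(z_n)|\le6\Lambda<R$. □

Claim 2 is (i), and Claim 3 with $\lambda=1_K$ gives (ii).

To prove (iii), suppose that the restriction of $Lf$ to $Z$ lies in the span of fewer than $\rho=|Z|$ vectors in $\{-3,\dots,3\}^Z$. By Cramer's rule, these vectors are orthogonal to a nonzero $\lambda\in\mathbb Z^Z$ whose nonzero entries are, up to sign, minors of order less than $\rho$. Hence $|\lambda|\le\Lambda$. Extend $\lambda$ by zero. It is orthogonal to $Lf$, so $L\lambda$ vanishes on $Y$ by Claim 3.

Let $z$ be the lexicographically largest point with $\lambda(z)\ne0$. The vector $d_2=(1,0,-1)$ is lexicographically the largest of $d_1,\dots,d_6$. Every neighbor of $z+d_2$ other than $z$ is therefore lexicographically larger than $z$, and

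$$(L\lambda)(z+d_2)=-\lambda(z)\ne0 .$$

Since $z+d_2\in Y$, this is a contradiction. Lemma 3.2 follows. □

## 6 Proof of Lemma 3.3

We compare the conjugate of $f$ with that of the market. For $p\in\mathbb R^{\{0,1,2\}}$, put

$$g(p)=\max_{x\in\Delta}\{f(x)-p^\top x\},\qquad y_\tau=s_\tau-p,\qquad M(y)=\max_jy(j).$$

The first step is the two-good case of the representation by positive and negative bids [2]. We include a short proof.

**Proposition 6.1** *For the full diagram and for every reduced diagram,*

$$g(p)=\sum_{b\in B}M(y_b)-\sum_{c\in C}M(y_c)+\mathrm{const}.\tag{6.1}$$

*Proof* Cancellation does not change the right-hand side, so we consider the full diagram. Let $\psi(x)=f(x)-p^\top x$.

For $t\le g(p)$, the set on which the interpolation of $\psi$ is at least $t$ is nonempty and convex. It deformation retracts onto the subcomplex spanned by the points with $\psi\ge t$. That subcomplex thus has Euler characteristic 1. Integrating over $t\ge\min\psi$ gives

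$$g(p)=\sum_{x\in\Delta}\psi(x)-\sum_{\text{edges }E}\min_E\psi+\sum_{\text{triangles }\tau}\min_\tau\psi .$$

Group each edge with its lower-left triangle $b$. The group contributes $\max_b\psi-\sum_{x\in b}\psi(x)$. Up to affine functions of $p$, we have $\max_b\psi=M(y_b)$ and $\min_c\psi=-M(y_c)$. So (6.1) holds up to an affine function of $p$.

On the open set where $p(0)$ is much smaller than $p(1)$ and $p(2)$, both sides equal $-\Phi p(0)$ plus a constant. The affine function is therefore constant. □

Let $G(p)$ be the maximum of $w(\sigma)-p^\top x$ over all $x\in\Delta$ and all $x$-assignments $\sigma$ in the market of a reduced diagram.

**Proposition 6.2** *The difference $G-g$ is a finite constant.*

*Proof* For $l\in\{0,1\}$, let $M_l(y)=\max_{j\ne l}y(j)$. Put

$$\Theta=\min\{M_0,M_1\}=M_0+M_1-M .$$

The function $\Theta$ is nondecreasing and satisfies $\Theta(y+\omega\mathbf 1)=\Theta(y)+\omega$. Define prices and utilities by

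$$q(j)=p(j)\ \ (j=0,1,2),\qquad q(b)=-\Theta(y_b),\qquad u(c)=\Theta(y_c),\qquad u(b,l)=M_l(y_b).$$

Then $w(i,j)\le u(i)+q(j)$ for every pair. For agents in $C$ this follows from (3.1). For boundary agents it follows from $\Theta\le M_l$ and the definition of $M_l$.

By (3.1), we also have $M_l(y_c)=M_l(y_{\pi_l(c)})+\omega_l(c)$. Substituting $\Theta=M_0+M_1-M$, we obtain

$$G(p)\le\sum_iu(i)+\sum_{b\in B}q(b)=\sum_{b\in B}M(y_b)-\sum_{c\in C}M(y_c)+\sum_{c\in C}\big(\omega_0(c)+\omega_1(c)\big).\tag{6.2}$$

By Proposition 6.1, it remains to prove equality in (6.2). By continuity, it suffices to do so when every $y_\tau$ has three distinct coordinates. We construct an assignment that uses only *tight* pairs, those with $w(i,j)=u(i)+q(j)$.

Partition $B\cup C$ into four classes according to the region containing $y_\tau$.

| Region | $(l,l')$ | Value of $\Theta$ |
|---|---|---|
| $y(2)<y(1)<y(0)$ | $(0,2)$ | $y(1)$ |
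| $y(2)<y(0)<y(1)$ | $(1,2)$ | $y(0)$ |
| $y(1)$ is smallest | $(0,1)$ | $y(2)$ |
| $y(0)$ is smallest | $(1,0)$ | $y(2)$ |

Each region is preserved by raising $y(l)$, by lowering $y(l')$, and by adding multiples of $\mathbf 1$. On the region, $\Theta$ equals $M_l$, and both equal the coordinate other than $l$ and $l'$.

Within one class, let the successor of a good $b$ be the agent $i_l(b)$, and let the successor of an agent $c\in C$ be the good $\pi_{l'}(c)$. By (3.1) and the preceding paragraph, a successor either lies in the same class or is a boundary agent. In both cases it forms a tight pair with its predecessor.

The successor map is injective, and $y(l)-y(l')$ strictly increases at each step within $B\cup C$. The class therefore splits into disjoint sequences that alternate between goods and agents, each ending at a boundary agent.

In each sequence, match the first element with the second, the third with the fourth, and so on. Only the final boundary agent can remain unmatched, so all of $B$ and $C$ is covered. Give each unmatched boundary agent $(b,l)$ a good $j\in\{0,1,2\}\setminus\{l\}$ that attains $M_l(y_b)$. This is an $x$-assignment for some $x\in\Delta$, and all of its pairs are tight. □

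We now prove Lemma 3.3. Fix $x\in\Delta$. By integrality of the transportation polytope, the maximum weight of an $x$-assignment equals the value of its linear relaxation, with value $-\infty$ if it is infeasible. Dualizing the three constraints for goods $0,1,2$ shows that this value is

$$\inf_p\{G(p)+p^\top x\}.$$

On the other hand, $f(x)=\min_p\{g(p)+p^\top x\}$, where the minimum is attained at the slope of any triangle containing $x$. Proposition 6.2 now gives (2.1). □
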